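# From Succinct Linear Programming to the Programmes of Parity and Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schewe translated parity and mean payoff games into linear programmes whose coefficients are powers of a large base $b$. The games can now be solved in polynomial time, and so can linear programmes in the unit cost model. This paper asks whether Schewe's programmes are any easier for a Turing machine than arbitrary linear programmes with similarly succinct coefficients. For exact optimisation they are not. For mean payoff games, deciding if a given constraint is tight at the optimum for all large $b$ is polynomial time equivalent to linear feasibility over $\mathbb{Q}(t)$ with exponents in binary. For parity games, it is equivalent to linear feasibility with lexicographically ordered parameters and exponents in unary. Both problems are at least as hard as symbolic determinant identity testing.

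For unboundedness, the answer depends on the base. We determine the exact threshold above which unboundedness decides all games with $n\ge 2$ vertices; it lies between $2^n-n$ and $2^n$. For every fixed $\varepsilon>0$, linear feasibility over $\mathbb{Q}(t)$ is already Turing reducible to instances with $b\ge 2^{n-n^\varepsilon}$. For $b=2$, unboundedness is equivalent to exact linear feasibility with floating point coefficients.

## 1 Introduction

This paper studies how much of linear programming is contained in the linear programmes that arise from games.

**Parity and Payoff Games** were reduced to linear programming by Schewe [1]. He approximates a maximum by the logarithm of a sum of powers of a base $b$, and then treats these powers as variables. If $b$ exceeds $n_{out}^n$, where $n$ is the number of vertices and $n_{out}$ the largest out-degree of a Maximiser vertex, then the resulting programme is unbounded exactly if the Maximiser wins from some vertex. A bounded variant yields his whole winning region.

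These programmes look very special: every inequality has at most one positive coefficient, and the solutions are closed under taking maxima. Their coefficients, however, are exponentially long, and the reduction was therefore aimed at the unit cost model. Both problems it links have since been settled by OpenAI [2], with strongly polynomial algorithms for linear programming and for mean payoff games (see also [3, 4]).

Neither algorithm tells a Turing machine how to solve Schewe's programmes in time polynomial in the size of the game. The first would have to handle their coefficients, and the second does not look at the programme. We therefore ask: *are these programmes as easy as the games they come from, or as hard as all linear programmes with such coefficients?*

**Succinct Linear Programmes** come in three familiar forms. Their coefficients can be floating point numbers with exponents in binary [5]. They can be sparse polynomials in one large parameter, as in asymptotic linear programming [6]. Or they can be polynomials in parameters of different orders of magnitude, as in symbolic perturbation [7].

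The closest earlier results concern generic or approximate instances. Tropical feasibility is equivalent to mean payoff games [8], and it governs programmes over Puiseux series when their exponents are generic. Allamigeon, Benchimol, Gaubert, and Joswig [9] arrange genericity by perturbation, and sufficient bounds for replacing the parameter by a real base are given in [10]. Asadi, Chatterjee, Ibsen-Jensen, and Totzke [11, Lemma 5.1] determine the sign of a matrix game with sparse integer entries in polynomial time, provided that it is stable under small relative errors. The difficulty of evaluating determinants with long exponents accurately is discussed in [5]. We are not aware of earlier work on the exact complexity of Schewe's programmes.

**The Reduction** in this paper runs against the direction of [1]. It turns an arbitrary succinct linear programme into the programme of a game. We obtain the following equivalences under polynomial time many-one reductions (Theorem 2).

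| Question about Schewe's programme | Equivalent to linear feasibility with |
|---|---|
| tightness at the optimum: parity games, large $b$ | lexicographic parameters, unary exponents |
| tightness at the optimum: mean payoff games, large $b$ | one large parameter, binary exponents |
| tightness or unboundedness: mean payoff games, $b=2$ | floating point numbers, binary exponents |

Tightness is hard even for games that the Maximiser wins whatever the players do. As a consequence, a deterministic polynomial time algorithm that finds an optimal basis for the programmes of parity games would imply circuit lower bounds.

We also locate the base at which unboundedness stops being a question about games. Every $b\ge 2^n$ suffices, regardless of the out-degree, and we give the exact threshold (Theorem 1). For $b\ge 2^{n-n^\varepsilon}$, unboundedness is already hard, under Turing reductions, for linear feasibility with one large parameter (Corollary 2).

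## 2 Games, Programmes, and Succinct Numbers

**Games.** A *mean payoff game* $\mathcal M=(V_{\max},V_{\min},E,w)$ is a directed graph without sinks or parallel edges, whose $n$ vertices are divided between a Maximiser and a Minimiser, with weights $w:E\to\mathbb Z$ in binary. The set $M_{\ge0}$ contains the vertices from which the Maximiser can enforce a non-negative limit average weight. By memoryless determinacy [12], he has a memoryless strategy that keeps plays inside $M_{\ge0}$ and leaves only non-negative cycles there. The Minimiser has one that keeps plays inside the complement and leaves only negative cycles there.

A *parity game* has a colouring $\alpha:V\to\mathbb N$, written in unary, instead of weights. We read it as a mean payoff game in the standard way [13], giving every edge that leaves $v$ the weight $(-n)^{\alpha(v)}$.

**Programmes.** For a base $b>1$, let $Q_b(\mathcal M)$ be the cone of all $\mathbf x\ge\mathbf 0$ with

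$$x_v\le b^{w(v,v')}x_{v'}\qquad\text{for all }(v,v')\in E\text{ with }v\in V_{\min},$$

$$x_v\le\sum_{(v,v')\in E}b^{w(v,v')}x_{v'}\qquad\text{for all }v\in V_{\max}.$$

The two programmes of [1] maximise $\mathbf 1^T\mathbf x$ over this cone, without and with the bound $\mathbf x\le\mathbf 1$. The *unboundedness problem* asks if $Q_b(\mathcal M)\neq\{\mathbf 0\}$.

The feasible region of the bounded programme is closed under componentwise maxima. Its optimum is therefore unique, and it is the greatest feasible point. The *tightness problem* asks if the inequality of a given Minimiser edge holds with equality at this point. The answer depends only on the signs of finitely many Laurent polynomials in $b$, so it is the same for all sufficiently large $b$. We call this the answer *for large $b$*.

**Number Systems.** We use three ordered fields, each with a set of *monomials* $t^e$ and an encoding of their exponents.

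- $\mathbb F$ (floating point) is the field $\mathbb Q$, with $t=2$ and $e\in\mathbb Z$ in binary.
- $\mathbb A$ (asymptotic) is the field $\mathbb Q(t)$, with $e\in\mathbb Z$ in binary.
- $\mathbb L$ (lexicographic) is the field $\mathbb Q(t_1,\dots,t_d)$, with $t^e=t_1^{e_1}\cdots t_d^{e_d}$ and $e\in\mathbb Z^d$ in unary. The number $d\ge1$ is part of the input. Exponents are ordered lexicographically, the last coordinate being the most significant.

In $\mathbb A$ and $\mathbb L$, a Laurent polynomial has the sign of its term with the greatest exponent. Throughout, $\mathbb S$ denotes any of the three systems. A *coefficient* is a list of terms $m\,t^e$, with integers $m$ in binary, and stands for their sum. The problem $\mathrm{LP}(\mathbb S)$ asks if a system $A\mathbf x\le\mathbf c$ with such coefficients has a solution in the field. All running times refer to the Turing model.

**Circuits.** A *circuit* over $\mathbb S$ is a sequence of gates $g_1=1,g_2,\dots,g_r$. Every gate after the first is obtained from earlier ones as a sum $g_i+g_j$, a difference $g_i-g_j$, a *shift* $t^eg_i$, or a *selection*

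$$\mathrm{sel}(g_h,g_i,g_j)=\begin{cases}g_i&\text{if }g_h\ge0,\\ g_j&\text{otherwise.}\end{cases}$$

The size of a circuit includes the encodings of its exponents. A circuit is *linear* if it has no selections. The problem $\mathrm{Sign}(\mathbb S)$ asks if the last gate of a linear circuit is non-negative.

**Lemma 1.** *For a circuit with $r$ gates, one can compute in polynomial time a monomial $M$ such that every non-zero gate value $g$ satisfies $1/M\le|g|\le M/2$.*

*Proof.* Let $W$ be the sum of the absolute values of all entries of exponents in the circuit. Every gate value is an integer combination of monomials whose exponents have entries in $[-W,W]$, and the absolute values of these integers sum to at most $2^{r-1}$. We can therefore take $M=2^{W+r}$, $t^{W+r}$, or $t_d^{W+r}$, respectively. □

**Lemma 2.** *A linear circuit for the determinant of a matrix of coefficients can be constructed in polynomial time. Conversely, the value of a linear circuit can be written as such a determinant in polynomial time.*

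*Proof.* Mahajan and Vinay [14] construct in polynomial time an acyclic graph, with edges labelled by matrix entries or $\pm1$, such that the determinant is the sum, over all paths from a source to a sink, of the products of the labels. We evaluate this sum node by node. This needs only additions and multiplications by terms $m\,t^e$, and each such multiplication takes one shift and $O(\log(|m|+2))$ additions and subtractions.

Conversely, a linear circuit is a triangular system of equations with unit diagonal, and Cramer's rule applies. □

The class $\mathrm P^{\mathrm{Sign}(\mathbb S)}$ is thus polynomial time with an oracle for the signs of determinants.

## 3 Reduction

We first determine for which bases the cone describes the game (Subsection 3.1). We then reduce linear feasibility to signs of determinants (Subsection 3.2), and compile this computation into one circuit (Subsection 3.3). Circuits are evaluated by the optimum of the bounded programme in Subsection 3.4, and by the cone in Subsection 3.5. Subsection 3.6 collects the consequences.

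### 3.1 The Critical Base

For $n\ge2$, the function $s\mapsto n\ln(2-e^{-s})-s$ is strictly concave on $[0,\infty[$. It vanishes at $0$ with slope $n-1$ and tends to $-\infty$. Hence the equation

$$b=(2-1/b)^n$$

has exactly one root $\beta_n>1$, and a base $b>1$ satisfies $b>(2-1/b)^n$ exactly if $b>\beta_n$.

Clearly $\beta_n<2^n$. For $b=2^n-n\ge2^{n-1}$, Bernoulli's inequality gives $(2-1/b)^n>2^n-n2^{n-1}/b\ge b$. Thus $2^n-n<\beta_n<2^n$.

**Theorem 1.** *Let $n\ge2$.*

1. *If $b>\beta_n$, then a vertex $v$ of a game with $n$ vertices is in $M_{\ge0}$ if, and only if, $x_v>0$ for some $\mathbf x\in Q_b(\mathcal M)$.*
2. *If $1<b\le\beta_n$, then some game with $n$ vertices has $M_{\ge0}=\emptyset$ and $Q_b(\mathcal M)\ne\{\mathbf 0\}$.*

*Proof.* (1) The winning strategy of the Maximiser leaves no negative cycle in $M_{\ge0}$. There is thus a potential $\phi$ with $\phi(v)\le w(v,v')+\phi(v')$ on the remaining edges. Setting $x_v=b^{\phi(v)}$ on $M_{\ge0}$, and $x_v=0$ elsewhere, gives a point of the cone.

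Now fix the winning strategy of the Minimiser on the complement $U$ of $M_{\ge0}$. Every remaining simple cycle in $U$ has weight at most $-1$ and length at most $n$. No cycle is therefore positive for the weights $nw+1$, and there is an integer potential $\pi$ with $\pi(v)\ge nw(v,v')+1+\pi(v')$ on the remaining edges. Write $\pi(v)=nq_v+r_v$ with $0\le r_v<n$. Then

$$n\,\big(w(v,v')+q_{v'}-q_v\big)\le r_v-r_{v'}-1 .$$

The reduced weight $w(v,v')+q_{v'}-q_v$ is therefore at most $0$, and it can equal $0$ only if $r_v>r_{v'}$.

Number the vertices of $U$ as $1,\dots,k$ by non-decreasing $r_v$. For $\mathbf x\in Q_b(\mathcal M)$, the numbers $z_i=b^{-q_i}x_i$ then satisfy

$$z_i\le R_i:=\sum_{j<i}z_j+\frac1b\sum_{j\ge i}z_j .$$

With $S=\sum_j z_j$, we have $R_1=S/b$ and $R_{k+1}=S$. Moreover, $R_{i+1}=R_i+(1-1/b)z_i\le(2-1/b)R_i$. Hence $bS\le(2-1/b)^nS$, which forces $S=0$.

(2) Give the vertices $1,\dots,n$ to the Maximiser. Include every edge $(i,j)$, with weight $0$ if $j<i$ and weight $-1$ otherwise. All cycles are negative, and the cone is defined by $0\le z_i\le R_i$.

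Let $\lambda=2-1/b$ and $z_i=\lambda^{i-1}$. Then $R_1=(\lambda^n-1)/(b-1)\ge1$, and so $R_i=R_1+\lambda^{i-1}-1\ge z_i$. □

As mean payoff games can be solved in polynomial time [2, 4], we obtain:

**Corollary 1.** *The unboundedness problem for bases $b>\beta_n$, and in particular for $b\ge2^n$, can be solved in polynomial time.* □

### 3.2 From Inequations to Determinants

We use the price search of OpenAI. The following is a special case of the version stated and proved in [3, Theorem 3].

**Proposition 1.** [2, 3] *There is a deterministic algorithm that, given integers $N,R\ge1$, queries vectors $\mathbf p\in\mathbb Q^N$, receives a label $\pm1$ for every coordinate of every query, and returns a vector $\mathbf p^*\in\mathbb Q^N$. Its running time, including the length of the queries, is polynomial in $N$ and $\log(R+1)$.*

*Let $\sigma\in\{-1,1\}$, let $I\subseteq\{1,\dots,N\}$ be non-empty, and let $\delta_i\in[-R,R]$ be integers for $i\in I$. Suppose that, in every query, every $i$ that maximises $\delta_i-\sigma p_i$ over $I$ receives the label $\sigma$. Then $\sigma p^*_i\ge\delta_i$ for all $i\in I$.*

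The idea of scaling a space and its orthogonal complement reciprocally by the prices is also from [2] (see [4, 11]). We give the argument in full because we need it in all three number systems, with determinants as the only access to the coefficients.

**Proposition 2.** $\mathrm{LP}(\mathbb S)\in\mathrm P^{\mathrm{Sign}(\mathbb S)}$.

*Proof.* *Certificates.* The matrix $B=(A,\,-A,\,\mathrm{Id},\,-\mathbf c)$ has full row rank. Let it have $m$ rows and $N$ columns. By Farkas' lemma, exactly one of its kernel and its row space contains a vector $\mathbf z\ge\mathbf 0$ with $z_N>0$, and it is the kernel exactly if the system is feasible. Let $\sigma=1$ in this case and $\sigma=-1$ otherwise.

By conformal decomposition [15], we can choose $\mathbf z$ to have minimal support among the non-zero vectors of its space. Call this support $I$. After scaling, the non-zero entries of $\mathbf z$ are absolute values of maximal minors of $B$.

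Let $\mu\ge1$ bound, for every entry of $B$, the sum of the absolute values of its integer factors. Let $W$ bound the absolute values of the entries of all exponents. Put $H=m!\,\mu^m$ and $D=mW+\lceil\log_2H\rceil+1$. For $i\in I$ there is an exponent $a_i$ with $\|a_i\|_\infty\le D$ and

$$\tfrac12\,t^{a_i}\le z_i\le2H\,t^{a_i}.\tag{1}$$

In $\mathbb A$ and $\mathbb L$ we take the leading exponent, and in $\mathbb F$ we take $\lfloor\log_2z_i\rfloor$. Note that $D$ is polynomially bounded in $\mathbb L$.

*From prices to exponents.* Let $C$ be the set of exponents $c$ with $\|c\|_\infty\le2D$. Define $\kappa(e)=e$ in $\mathbb F$ and $\mathbb A$, and $\kappa(e)=\sum_je_j(2DN+1)^{j-1}$ in $\mathbb L$. The map $\kappa$ is additive, and it preserves the sign of every exponent of norm at most $2DN$. In particular, it is strictly increasing on $C$.

Given $\mathbf p\in\mathbb Q^N$, we compute exponents $f_1,\dots,f_N$ of polynomial size such that

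$$p_j-p_i\ge\kappa(c)\ \text{ implies }\ f_j-f_i\ge c\qquad\text{for all }i,j\text{ and all }c\in C.\tag{2}$$

In $\mathbb F$ and $\mathbb A$ we take $f_i=\lfloor p_i\rfloor$. In $\mathbb L$ we find, by binary search, the greatest $c_{ij}\in C$ with $\kappa(c_{ij})\le p_j-p_i$. If it exists, we draw an edge from $i$ to $j$ with this weight. The weight $e$ of a simple cycle has norm at most $2DN$ and satisfies $\kappa(e)\le0$, so $e\le0$. The Bellman–Ford algorithm therefore finds the greatest weight $f_j$ of a possibly empty path that ends in $j$. These exponents satisfy (2) and have norm at most $2DN$.

*Labels.* Let $B'$ result from $B$ by multiplying column $j$ by $t^{f_j}$, for every $j$. Let $\Pi=B'^T(B'B'^T)^{-1}B'$ be the orthogonal projector onto its row space. The entries of $\Pi$ lie in $[-1,1]$, and each is a quotient of two determinants of matrices of coefficients, with denominator $\det(B'B'^T)>0$.

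Put $\gamma=1/(4H)$ and $\eta=\gamma^2/(4N^2)$. By Lemma 2 and bisection, the oracle yields a rational matrix $\tilde\Pi$ of polynomial size whose entries are within $\eta$ of those of $\Pi$. We give coordinate $i$ the label $1$ if the system

$$\mathbf 0\le\mathbf u\le\mathbf 1,\qquad u_i\ge\gamma,\qquad\|\tilde\Pi\mathbf u\|_\infty\le N\eta\tag{3}$$

is feasible, and the label $-1$ otherwise. This system is rational and of polynomial size, so it can be decided in polynomial time [16]. Its feasibility is the same over every ordered field.

*Correctness.* Put $\delta_i=\kappa(a_i-a_N)+1$ for $i\in I$. These integers are bounded in absolute value by $R=1+\max_{c\in C}\kappa(c)$, which has polynomial length.

Let $i$ maximise $\delta_i-\sigma p_i$ over $I$. Then $\sigma(p_j-p_i)\ge\kappa(a_j-a_i)$ for all $j\in I$, and (2) gives $a_j-\sigma f_j\le a_i-\sigma f_i$. Let $\mathbf y$ be the vector $(t^{-\sigma f_j}z_j)_j$, divided by its largest entry. Then $\mathbf 0\le\mathbf y\le\mathbf 1$, and (1) gives $y_i\ge\gamma$.

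If $\sigma=1$, then $\Pi\mathbf y=\mathbf 0$, so $\mathbf y$ solves (3). If $\sigma=-1$, then $\Pi\mathbf y=\mathbf y$, and a solution $\mathbf u$ of (3) would give the contradiction

$$\gamma^2\le\mathbf y^T\mathbf u=\mathbf y^T\Pi\mathbf u\le2N^2\eta=\gamma^2/2 .$$

In both cases $i$ receives the label $\sigma$. Proposition 1 now gives $\sigma p_N^*\ge\delta_N=1$, so the sign of $p^*_N$ decides feasibility. □

### 3.3 From Determinants to Circuits

The queries to the oracle are adaptive. Selections allow us to place all of them in one circuit.

**Lemma 3.** *For every language in $\mathrm P^{\mathrm{Sign}(\mathbb S)}$, an input can be translated in polynomial time into a circuit over $\mathbb S$ whose last gate is $1$ if the input is in the language, and $-1$ otherwise.*

*Proof.* Let $\tau$ bound the running time on the given input. Every query can be rewritten to use only shifts from a list of polynomial length: the monomials $t^{\pm2^j}$ in $\mathbb F$ and $\mathbb A$, and $t_j^{\pm1}$ in $\mathbb L$, for $j\le\tau$. (Adding unused parameters in $\mathbb L$ changes no sign.) We pad all queries to the same number of gates. The usual simulation of Turing machines then provides a Boolean circuit with oracle gates, into which we hard-wire the input.

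We represent *true* by $1$ and *false* by $-1$. Selection acts as if-then-else, and hence provides all Boolean operations.

An oracle gate receives the encoding of a linear circuit, and we evaluate its gates in order. For each of them we compute all candidate values: the sums and differences of earlier values, and their shifts from the list. There are polynomially many candidates, and a chain of selections, controlled by the encoding, picks the correct one. If $g$ is the last value, the answer of the oracle is $\mathrm{sel}(g,1,-1)$. □

### 3.4 Quantitative Solutions

The bounded programme can add, shift, and take minima, but it cannot subtract. We postpone all subtractions to one final comparison. For this we use the familiar representation of a piecewise linear function as a difference of concave ones, as employed for neural networks in [17].

**Proposition 3.** *A circuit over $\mathbb S$ with a non-zero last gate $g$ can be translated in polynomial time into a game and a Minimiser edge that is tight at the optimum if, and only if, $g>0$. This holds*

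- *for a mean payoff game and $b=2$, if $\mathbb S=\mathbb F$;*
- *for a mean payoff game and every $b\ge2^n$, if $\mathbb S=\mathbb A$;*
- *for a parity game and every $b\ge2^n$, if $\mathbb S=\mathbb L$.*

*The game has out-degree at most two, and its only cycle is a loop that is won by the Maximiser. If $g>0$, the inequality of the edge belongs to every optimal basis.*

*Proof.* *Removing selections.* We allow minimum gates, and take $M$ from Lemma 1. The value

$$\theta=\min\{1,\,-M\min\{0,g_h\}\}$$

is $0$ if $g_h\ge0$, and $1$ otherwise. Since $|g_i-g_j|\le M$, we have

$$\mathrm{sel}(g_h,g_i,g_j)=\min\{g_i+M\theta,\ g_j+M(1-\theta)\}.$$

*Removing differences.* We represent every value as $p-q$ by a pair $(p,q)$ of positive values, starting with $(1+1,1)$. A shift is applied to both components. The sum, difference, and minimum of $(p,q)$ and $(p',q')$ are represented by

$$(p+p',\,q+q'),\qquad(p+q',\,q+p'),\qquad(\min\{p+q',\,p'+q\},\,q+q').$$

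Finally, we append the gate $\min\{p,q\}$ for the pair $(p,q)$ that represents $g$.

This gives a sequence $h_1=1,h_2,\dots,h_r$ of sums, minima, and shifts. By inserting shifts by $t^0$, we make the two operands of every sum and minimum distinct gates. In $\mathbb L$ we also split the shifts, so that only $t^0$ and the $t_j^{\pm1}$ occur.

*The arena.* The vertices are the pairs $(k,i)$ with $1\le i\le k\le r$, so $n=r(r+1)/2$. We call $k$ the layer. The vertex $(1,1)$ has a loop. For $i<k$, the vertex $(k,i)$ has a single edge, to $(k-1,i)$. For $k\ge2$, the vertex $(k,k)$ has an edge to $(k-1,j)$ for every operand $h_j$ of $h_k$. It belongs to the Minimiser if $h_k$ is a minimum. All other vertices belong to the Maximiser.

*Weights for $\mathbb F$ and $\mathbb A$.* The loop has weight $0$. For $k\ge2$, let $e$ be the exponent of $h_k$ if $h_k$ is a shift, and $e=0$ otherwise. The edges leaving $(k,k)$ have weight $-1-|e|+e$. The other edges leaving layer $k$ have weight $-1-|e|$. We substitute $b$ for $t$.

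*Colours for $\mathbb L$.* The vertex $(1,1)$ has colour $0$. For $k\ge2$ there are three cases.

- If $h_k$ is a shift by $t_j^{-1}$, then $(k,k)$ has colour $2j+1$ and the rest of its layer has colour $1$.
- If $h_k$ is a shift by $t_j$, then $(k,k)$ has colour $1$ and the rest of its layer has colour $2j+1$.
- Otherwise the whole layer has colour $1$.

We substitute $b^{u_j}$ for $t_j$, where $u_j=n^{2j+1}-n$.

*The optimum.* Set $x_{(1,1)}=1$ and give every other variable, layer by layer, the greatest value that the inequalities of its vertex allow. All edges except the loop have weight at most $-1$, out-degrees are at most two, and $b\ge2$. All values therefore lie in $]0,1]$, and we have found the greatest feasible point.

By induction over the layers, $x_{(k,i)}=\mu_k\hat h_i$. Here $\mu_k>0$ depends only on the layer, and $\hat h_i$ is the value of the $i$-th gate when the sequence is evaluated over $\mathbb R$ after the substitution. For $\mathbb F$ we have $\hat h_i=h_i$.

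For $\mathbb A$ and $\mathbb L$, we check that the substitution preserves the order of the values $h_i$. Each $h_i$ is a Laurent polynomial with non-negative integer coefficients of sum at most $2^{r-1}<b$. In $\mathbb L$ its exponents have $1$-norm less than $r$. As $u_{j+1}\ge n^2u_j>2r\,u_j$, the map $e\mapsto\sum_je_ju_j$ is strictly increasing on such exponents.

If $h_i>h_j$, and the leading monomial of $h_i-h_j$ becomes $b^a$, then $h_i-h_j$ thus becomes at least $b^a-2^{r-1}b^{a-1}>0$. By induction, $\hat h_i$ is the image of $h_i$ under the substitution, and the $\hat h_i$ are ordered like the $h_i$.

The two edges of $(r,r)$ have equal weight and lead to the vertices for $p$ and $q$, where $p\ne q$. Exactly one of them is tight, and it is the edge towards $q$ exactly if $g>0$. The variable $x_{(r,r)}\in\,]0,\frac12]$ occurs in no other tight constraint. Every set of $n$ linearly independent tight constraints therefore contains the inequality of the tight edge. □

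### 3.5 Qualitative Solutions

Below the critical base, a game can contain about $b$ paths of equal weight, and carries become possible. The identity

$$1-b^{-e}=(b-1)\,(b^{-1}+\dots+b^{-e})\tag{4}$$

then provides a subtraction. We use it to represent a value $g$ by the two non-negative values $K+g$ and $K-g$. Complements and offsets have been used in a similar way to remove subtraction for recursive Markov chains [18] and Markov decision processes [19]. A cycle then turns the sign of $g$ into the existence of a non-zero solution.

**Proposition 4.** *Given an integer $b\ge2$ and a circuit of size $s$ over $\mathbb Q$ whose shifts are powers of $b$ with binary exponents, one can construct, in time polynomial in $s$ and $\log b$, a mean payoff game $\mathcal M$ such that $Q_b(\mathcal M)\ne\{\mathbf 0\}$ if, and only if, the last gate is non-negative.*

*If the circuit is linear, then all vertices belong to the Maximiser, and $\log_2b\le n\le\log_2b+P(s)$ for a fixed polynomial $P$.*

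*Proof.* *Normal form.* We first remove the positive exponents. We maintain copies of all gates computed so far, multiplied by a common positive factor. To shift by $b^e$ with $e>0$, we take the operand itself as the result, and shift all earlier copies by $b^{-e}$. All operations are positively homogeneous, so the signs are preserved.

Next, directly after every gate $g_h$ that is tested by a selection, we insert gates that compute $g_{\bar h}=-g_h-1/M$. Here $M$ is taken from Lemma 1, with $b$ in place of $2$. Exactly one of $g_h$ and $g_{\bar h}$ is non-negative. Let $g_1,\dots,g_r$ be the resulting circuit. It satisfies $|g_k|\le2^{k-1}$.

*Modules.* We describe vertices by expressions. Sums and shifts are Maximiser vertices, and minima are Minimiser vertices. We omit zero summands and subdivide parallel edges.

For every $\ell\le r$ there is a module with a *root* $\xi_\ell$. The module contains Maximiser vertices $d_1,\dots,d_L$, where $L=\lceil\log_2b\rceil+r$. The vertex $d_i$ has edges of weight $0$ to $\xi_\ell,d_1,\dots,d_{i-1}$, and thus expresses $2^{i-1}\xi_\ell$. One further vertex suffices to express $m\,\xi_\ell$ for any integer $0<m<2^rb$.

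By (4), we can also express $2^i(1-b^{-e})\,\xi_\ell$, for $i\le r$, with $O(\log(e+2))$ further vertices. Indeed, $G_e=(b^{-1}+\dots+b^{-e})\,y$ satisfies $G_{2e}=G_e+b^{-e}G_e$ and $G_{e+1}=b^{-1}(y+G_e)$, and we apply this to $y=2^i(b-1)\,\xi_\ell$.

For every $k\le\ell$, the module has its own vertices $y_k^+$ and $y_k^-$, which are meant to express $(2^k\pm g_k)\,\xi_\ell$. We put $y_1^\pm=(2\pm1)\,\xi_\ell$ and continue as follows.

| $g_k$ | $y_k^\pm$ |
|---|---|
| $g_i+g_j$ | $y_i^\pm+y_j^\pm+(2^k-2^i-2^j)\,\xi_\ell$ |
| $g_i-g_j$ | $y_i^\pm+y_j^\mp+(2^k-2^i-2^j)\,\xi_\ell$ |
| $b^{-e}g_i$ | $b^{-e}y_i^\pm+2^i(1-b^{-e})\,\xi_\ell+(2^k-2^i)\,\xi_\ell$ |
| $\mathrm{sel}(g_h,g_i,g_j)$ | $\min\{y_i^\pm+(2^k-2^i)\,\xi_\ell,\ \xi_h\}+\min\{y_j^\pm+(2^k-2^j)\,\xi_\ell,\ \xi_{\bar h}\}$ |

The last row refers to the roots of earlier modules. Let $a$ be the least integer with $b^a\ge2^\ell$. The root is a Minimiser vertex with the two inequalities

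$$\xi_\ell\le b^{-a}\big(y_\ell^++(b^a-2^\ell)\,\xi_\ell\big),\qquad\xi_\ell\le b^{r(r+1)}\,\xi_r.\tag{5}$$

Every cycle of the game passes through a root.

*The case $g_r<0$.* Consider a point of the cone. We show by induction on $\ell$ that $g_\ell<0$ implies $\xi_\ell=0$.

Within module $\ell$, an induction on $k$ gives $y_k^\pm\le(2^k\pm g_k)\,\xi_\ell$. For the first three rows of the table this is a direct calculation. For a selection, the root that guards the wrong branch is $0$ by the outer induction hypothesis, and the other branch is at most $(2^k\pm g_k)\,\xi_\ell$. The first inequality of (5) now gives $\xi_\ell\le(1+b^{-a}g_\ell)\,\xi_\ell$, which proves the claim.

In particular $\xi_r=0$. By the second inequality of (5) all roots vanish, and hence so do all other variables.

*The case $g_r\ge0$.* Put $\xi_\ell=b^{(r+1)(r-\ell)}$ if $g_\ell\ge0$, and $\xi_\ell=0$ otherwise. Give every other vertex the value of its expression. A module with root $0$ then vanishes entirely.

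Consider a module with $\xi_\ell>0$. Every non-zero earlier root is at least $2^{r+1}\xi_\ell$, and so it does not restrict the branch that it guards. By induction, $y_k^\pm=(2^k\pm g_k)\,\xi_\ell$. The first inequality of (5) holds because $g_\ell\ge0$, and the second because $\xi_r=1$. We have found a non-zero point of the cone.

*Linear circuits.* Without selections, only module $r$ is needed, and the second inequality of (5) can be dropped. The root then has a single edge and can be given to the Maximiser. Apart from $d_1,\dots,d_L$, the number of vertices is polynomial in $s$ alone. □

### 3.6 Complexity

We can now close the circle of reductions.

**Theorem 2.** *The problems in each of the following lines are complete for the stated class under polynomial time many-one reductions.*

1. $\mathrm P^{\mathrm{Sign}(\mathbb L)}$: $\mathrm{LP}(\mathbb L)$, *and tightness for parity games and large $b$.*
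2. $\mathrm P^{\mathrm{Sign}(\mathbb A)}$: $\mathrm{LP}(\mathbb A)$, *and tightness for mean payoff games and large $b$.*
3. $\mathrm P^{\mathrm{Sign}(\mathbb F)}$: $\mathrm{LP}(\mathbb F)$, *and both tightness and unboundedness for mean payoff games and $b=2$.*

*Proof.* By Proposition 2, $\mathrm{LP}(\mathbb S)$ belongs to the respective class. By Lemma 3 and Propositions 3 and 4, the problems about games are hard for it. It remains to reduce them to $\mathrm{LP}(\mathbb S)$.

Unboundedness is the feasibility of the cone together with $\mathbf 1^T\mathbf x\ge1$. Tightness is the feasibility of the primal and dual constraints, together with the equality of the two objectives and equality in the chosen constraint. This proves (3). By Cramer's rule, the optimal bases and the tight constraints are determined by the signs of the minors of the data. As the signs over $\mathbb A$ are the signs for large $b$, it also proves (2).

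For (1), we may assume $n\ge2$. Introduce a variable $y_v$ and the equation $x_v=b^{(-n)^{\alpha(v)}}y_v$ for every vertex. The inequalities of $v$ become $y_v\le x_{v'}$ or $y_v\le\sum_{v'}x_{v'}$. Every vertex now contributes exactly one entry that depends on $b$. We replace $b^{n^c}$ by $t_{c+1}$ and obtain a programme over $\mathbb L$.

Every monomial of a minor is the product of the entries of some set of vertices. Consider two distinct such monomials, and let $c$ be the highest colour in which they differ. In terms of powers of $b$, this colour contributes a difference of at least $n^c$ to the exponents. The lower colours are carried by at most $n-1$ vertices and contribute less than $n^c$. The replacement therefore preserves the order of the monomials. Hence every minor has the same sign over $\mathbb L$ as for large $b$, and the same constraints are tight. □

Corollary 1 and Theorem 2(3) describe unboundedness at the two ends of the range of bases. Hardness extends almost up to the critical base.

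**Corollary 2.** *For every fixed $\varepsilon>0$, $\mathrm{LP}(\mathbb A)$ is polynomial time Turing reducible to the unboundedness problem for games without Minimiser vertices and integer bases $b\ge2^{n-n^\varepsilon}$, given in binary.*

*Proof.* By Proposition 2, it suffices to reduce $\mathrm{Sign}(\mathbb A)$. For a linear circuit of size $s$, choose $b=2^k$ for a polynomially bounded integer $k\ge\max\{s,P(s)^{1/\varepsilon}\}$.

The circuit computes an integer Laurent polynomial whose coefficients have absolute sum less than $b$. Its sign in $\mathbb A$ is thus its sign at $t=b$. Proposition 4 provides a game with $k\le n\le k+P(s)\le k+n^\varepsilon$. □

Finally, we show that these classes contain combinatorial problems in which no long numbers occur. *Symbolic determinant identity testing* asks if $\det(A_0+t_1A_1+\dots+t_dA_d)$ is the zero polynomial, for given integer matrices $A_j$. Kabanets and Impagliazzo [20] showed that, if this problem is in P, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size.

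**Corollary 3.** *Symbolic determinant identity testing reduces to tightness for parity games and large $b$. If a deterministic polynomial time algorithm finds, for every parity game, a basis of the bounded programme that is optimal for some $b\ge2^n$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size.*

*Proof.* By Lemma 2, two queries to $\mathrm{Sign}(\mathbb L)$ decide if the determinant is zero. Now apply Lemma 3 and Proposition 3. □

*Weighted exact matching* asks if a bipartite graph with red and blue edges, and with integer weights in binary, has a perfect matching with exactly $k$ red edges and weight at least $\vartheta$. For unary weights it can be solved in randomised polynomial time [21]. For binary weights we know of no polynomial time algorithm, not even a randomised one (cf. [22]).

**Corollary 4.** *Weighted exact matching reduces to tightness for mean payoff games and large $b$.*

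*Proof.* Let the graph have $\nu$ vertices on each side, and edges $1,\dots,m$ with weights $w_i$. In its biadjacency matrix, represent edge $i$ by $t^{2^mw_i+2^{i-1}}$, multiplied by $y$ if the edge is red. Distinct matchings give distinct powers of $t$. The coefficient $f$ of $y^k$ in the determinant therefore has one term $\pm t^e$ for every perfect matching with $k$ red edges.

By interpolation at $y=0,\dots,\nu$ and Lemma 2, we obtain a linear circuit for $\nu!\,f$. The required matching exists exactly if $2\,\nu!\,|f|>t^{2^m\vartheta}$, which two queries to $\mathrm{Sign}(\mathbb A)$ decide. Now apply Theorem 2. □

## 4 Example

This section illustrates what the programme sees beyond the game. Consider the game with the inequalities

$$\begin{array}{ll}
x_1\le x_1 & x_5\le x_3+x_4\\
x_2\le b^{-1}x_1 & x_6\le x_3+b^{-2}x_2+b^{-5}x_1\\
x_3\le b^{-1}x_1+b^{-1}x_2\qquad & x_7\le x_5\\
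x_4\le b^{-2}x_3 & x_7\le x_6,
\end{array}$$

in which only vertex $7$ belongs to the Minimiser. Every play ends in the loop at vertex $1$, so her choice is irrelevant for the game. For $b\ge2$, the optimum has

$$x_5=b^{-1}+b^{-2}+b^{-3}+b^{-4},\qquad x_6=b^{-1}+b^{-2}+b^{-3}+b^{-5}.$$

The edge to vertex $6$ is tight, but this shows only in the fourth term. The vertices $4$ and $5$ double the number of terms, and repeating this step produces exponentially many of them.

For the critical base, we have $\beta_2=(3+\sqrt5)/2$. The extremal game with two vertices has the inequalities $x_1\le(x_1+x_2)/b$ and $x_2\le x_1+x_2/b$. All of its cycles are negative, yet $(1,\frac32)$ is a solution for $b=2$.

For four vertices we have $13<\beta_4<14$. The base $14$ thus serves for all games of this size, including the example for which [1] uses $82$.

## 5 Discussion

Schewe's programmes contain two problems. The first is to find the support of the optimum. Above the critical base this is the game, and it can be solved in polynomial time. The second is to find the constraints that define the optimum. Despite the special shape of the programmes, this is as hard as any linear feasibility problem with coefficients of the same kind.

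Our results are equivalences, and they give no unconditional lower bound. We do not show NP-hardness either. Repeated squaring reduces all three sign problems to PosSLP, the sign problem for integers given by arithmetic circuits. All problems of Theorem 2 therefore lie in the counting hierarchy [23], and NP-hardness of any of them would carry over to PosSLP.

Substitution shows that each of the three classes in Theorem 2 is contained in the next. We do not know if they coincide. For the first two, this asks whether the programmes of parity games are as hard as those of mean payoff games.
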